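# A Roberts-Type Theorem for Nash Equilibria in Multi-Product Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a market for one divisible product, scalar-parameterized offers and bids yield a unique Nash equilibrium with bounded markups and bounded welfare loss. We show that a second product removes almost all freedom in designing such markets. Traders have arbitrary smooth, increasing, strictly concave valuations of their own bundles. Take any mechanism, with any messages and payments, whose pure Nash allocation always exists, is unique, depends continuously on the valuations, and can be any interior allocation. With two or more products, three properties are equivalent: markups are bounded, the allocation is independent of the unit of money, and the allocation maximizes a weighted sum of the valuations with fixed weights. We also show that no regular uniform-price mechanism in which traders move prices combines a unique, continuous Nash allocation with a welfare guarantee. Conversely, in a two-sided market without minimum demands, one scalar per trader and product implements any weights, and an arbitrarily small wedge between consumers and suppliers avoids a deficit in equilibrium.

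## 1 Introduction

Electricity is sold hour by hour, but it is not valued hour by hour. Batteries, deferrable loads and ramping costs tie a participant's position in one market to her position in the others. A designer of such markets would like a bid format that leads to one predictable outcome and keeps market power in check. We study the following question: *Which mechanisms have a unique Nash allocation with bounded markups when several products are traded?*

For one product there are many answers. Unrestricted supply functions admit a multitude of equilibria (Klemperer and Meyer 1989), but suitable one-parameter families do not. Examples are the mechanism of Kelly (1997), analyzed by Johari and Tsitsiklis (2004), and the supply offers of Johari and Tsitsiklis (2011). Kuleshov and Vetta (2010) study a two-sided version. Ndrio, Alshehri and Bose (2020) give a two-sided mechanism with capacities. Its Nash equilibrium is unique, solves a convex program, and has bounded welfare loss and markups. Later work covers prosumers (Alawad et al. 2023) and further uniform-price formats (Caragiannis, Fotakis and Skoulakis 2026). Less is known when products interact. For competing storage units, Cruise, Flatley and Zachary (2016) prove uniqueness under linear price functions and leave the general case unresolved.

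We show that the variety of answers is peculiar to one product. Suppose that there are at least two products, and that the Nash allocation is unique, varies continuously and covers all interior allocations. Then bounded markups force the mechanism to maximize weighted welfare exactly. In particular, a trader's markup relative to the others cannot depend on her market share. We assume nothing about the size of the messages, the smoothness of the outcome function, the concavity of payoffs or the budget.

The closest earlier result is the theorem of Roberts (1979). It says that if valuations over three or more alternatives are unrestricted, then every truthful rule that is onto is an affine maximizer. Roberts works with a condition close to the monotonicity that Maskin (1999) showed to be necessary for Nash implementation. See Dasgupta, Hammond and Maskin (1979) and Laffont and Maskin (1982) on the relation between the two solution concepts. Versions of Roberts' theorem are known for combinatorial auctions under an independence condition (Lavi, Mu'alem and Nisan 2003), for two bidders (Dobzinski and Sundararajan 2008), for all continuous valuations of a common alternative (Carbajal, McLennan and Tourky 2013), and for nonbossy allocation of indivisible objects (Nath and Sen 2015). To our knowledge, none covers concave valuations of privately consumed divisible products. On this domain the conclusion is false for one product, as the mechanisms above show.

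Section 2 presents the model. Section 3 describes the structure imposed by uniqueness, and Section 4 derives the characterization and the impossibility result for uniform prices. Section 5 gives the converse. Section 6 contains examples, and Section 7 concludes. The proofs are in the Appendix.

*Notation:* $P=(0,\infty)^T$ is the set of positive vectors in $\mathbb R^T$, $\mathbb 1$ is the vector of ones, and $|\cdot|$ is the Euclidean norm. For $c\in\mathbb R^n$ and $\nu\in\mathbb R^T$ we write $c\nu=(c_1\nu,\dots,c_n\nu)$. A set is *residual* if its complement is a countable union of nowhere dense sets.

## 2 The Market Model

There are $n\ge2$ traders and $T$ products. Trader $i$ receives a net purchase $x_i$ in a box $B_i=\prod_t[l_{it},u_{it}]$. Let
$$H=\Big\{x\in(\mathbb R^T)^n:\sum_i x_i=0\Big\},\qquad X=\{x\in H: x_i\in B_i\text{ for all }i\}.$$
Let $X^\circ$ be the set of *interior* allocations, at which each $x_i$ lies in the interior of $B_i$. We assume that $X^\circ\neq\emptyset$.

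**Assumption 1.** Each valuation $V_i:B_i\to\mathbb R$ is strictly concave and continuously differentiable, with $\nabla V_i(y)\in P$ for all $y\in B_i$.

An *economy* is any profile $V$ of such valuations. We write $\nabla V(x)=(\nabla V_i(x_i))_i$. A sequence of economies converges if the gradients converge uniformly.

Our leading example is the *two-sided market*. It has $M\geq1$ consumers with $B_i=[0,N\kappa]^T$ and $V_i=U_i$, and $N\geq 1$ suppliers with $B_i=[-\kappa,0]^T$ and $V_i(y)=-C_i(-y)$. Utilities and costs vanish at zero, and their totals at $x$ are denoted by $U(x)$ and $C(x)$. Other choices of boxes describe minimum demands, unequal capacities, prosumers, or the division of a fixed supply.

A *mechanism* consists of arbitrary message sets and functions that assign a bundle $x_i(\theta)$ and a payment $\tau_i(\theta)$ to each trader at each message profile $\theta$. Her payoff is $V_i(x_i(\theta))-\tau_i(\theta)$, and bundles outside $B_i$ are unacceptable to her. Thus a (pure) *Nash equilibrium* is a profile with $x(\theta)\in X$ at which no trader gains from a deviation that gives her a bundle in $B_i$.

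A mechanism is **well-posed** if every economy $V$ has a Nash equilibrium, all its Nash equilibria have the same allocation $f(V)$, and $f$ is continuous. Equilibrium messages and payments need not be unique. The mechanism has **full range** if every $x\in X^\circ$ equals $f(V)$ for some $V$.

For a well-posed mechanism, we record the marginal valuations seen in equilibrium:
$$E=\{(x,\nabla V(x)): V\text{ an economy},\ x=f(V)\},\qquad E(x)=\{\pi:(x,\pi)\in E\}.$$

## 3 Unique Nash Allocations

Payoffs in an arbitrary mechanism need not be concave in the messages, or even continuous. Our first result shows that a well-posed mechanism is nevertheless governed by first-order conditions. We say that trader $i$ *crosses* between $(x,\pi)$ and $(x',\pi')$ if
$$(\pi_i-\pi_i')\cdot(x_i-x_i')<0 .$$

**Lemma 1.** *Every well-posed mechanism has the following properties.*

*(i) Let $(x,\pi)\in E$, and let $W$ be an economy with $(\nabla W_i(x_i)-\pi_i)\cdot(y-x_i)\le0$ for all $i$ and $y\in B_i$. Then $f(W)=x$.*

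*(ii) $E$ is closed in $X\times P^n$.*

*(iii) There are no points $(x,\pi),(x',\pi')\in E$ with $x\ne x'$ such that every trader either crosses or has $(x_i,\pi_i)=(x_i',\pi_i')$.*

Part (i) contains a quasilinear form of the local independence axiom of Nagahisa (1991), which here is derived. The proof passes to nearly linear economies, as in Hurwicz (1979a), and resembles the fixed-point proofs that Chebyshev sets are convex (see Klee 1961). Part (iii) is a relative of the univalence condition of Gale and Nikaido (1965).

**Theorem 1.** *Let $T\ge2$, and let the mechanism be well-posed with full range. There is a residual subset $G$ of $X^\circ$ with the following property. For each $x\in G$ there is a vector $c(x)\in\mathbb R^n$, with nonnegative entries summing to one, such that*
$$E(x)=\{\pi^0+c(x)\nu:\nu\in\mathbb R^T\}\cap P^n\qquad\text{for every }\pi^0\in E(x). \tag{1}$$
*Moreover, either $c(x)$ has a zero entry for every $x\in G$, or $c(x)$ is the same positive vector for all $x\in G$.*

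The first alternative is dictatorial: at each allocation in $G$, some trader's marginal price is fixed in advance. In the second, put $w_i=1/c_i$. The gaps $w_i\nabla V_i-w_j\nabla V_j$ at an equilibrium in $G$ are then determined by the allocation alone. They cannot grow or shrink with the price level.

## 4 Price Markups and Efficiency Loss

A well-posed mechanism has **bounded markups** if for each $x\in X^\circ$ there is a number $K(x)$ such that
$$\pi_{it}\le K(x)\,\pi_{jt}\qquad\text{for all }\pi\in E(x)\text{ and all }i,j,t.$$
This is a two-sided form of a Lerner index bound, and it need not be uniform in $x$. The mechanism is **unit-free** if $f(\lambda V)=f(V)$ for all $V$ and all $\lambda>0$. We can now state the main result.

**Theorem 2.** *Let $T\ge2$, and let the mechanism be well-posed with full range. The following are equivalent.*

*(a) The mechanism has bounded markups.*

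*(b) The mechanism is unit-free.*

*(c) There are constants $w_1,\dots,w_n>0$ such that, for every economy $V$,*
$$f(V)=\arg\max_{x\in X}\ \sum_{i=1}^n w_iV_i(x_i). \tag{2}$$

Unlike Theorem 1, this statement has no exceptional set, and it includes equilibria on the boundary of $X$. The convex programs that describe single-product equilibria distort each marginal valuation by a factor that depends on the trader's quantity. With several products, only a constant factor is possible. For example, suppose that a fixed supply is divided among buyers who are treated symmetrically. Then the weights are equal, so a mechanism satisfying these hypotheses and (a) has no efficiency loss at all.

The same proof applies to dominant strategies. An allocation rule is *truthful* if some payments make honest reporting of valuations dominant. It is *nonbossy* if a change of report that leaves the trader's own bundle unchanged leaves the whole allocation unchanged.

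**Corollary 1.** *For $T\geq2$, the conclusions of Theorems 1 and 2 hold for every continuous, truthful, nonbossy allocation rule $f$ with full range.*

We next consider uniform prices in the two-sided market. Suppose that trader $i$ pays $p\cdot x_i$, and that her purchases move the clearing price vector $p$ with a positive definite Jacobian $\Lambda_i$. Her marginal payment is then $m_i=p+\Lambda_i^{\mathsf T}x_i$, and $\sum_i m_i\cdot x_i=\sum_i x_i\cdot\Lambda_ix_i$. We call a uniform-price mechanism *regular* if it has the following features of this situation.

**Assumption 2.** There are a set $X'$ with $X^\circ\cup\{0\}\subseteq X'\subseteq X$ and continuous functions $m_i:X'\times P\to P$ such that:

1. An allocation $x$ is a Nash allocation of $V$ if and only if $x\in X'$ and, for some $p\in P$,
$$(\nabla V_i(x_i)-m_i(x,p))\cdot(y-x_i)\le0\qquad\text{for all }i\text{ and }y\in B_i. \tag{3}$$
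2. There is no markup without trade: $m_i(0,p)=p$.
3. Trade moves prices: for some $p$, the function $R(x,p)=\sum_i m_i(x,p)\cdot x_i$ is bounded below by a positive constant outside each neighborhood of $x=0$.

Bids for one product may depend on the prices of the others. Positivity of $m_i$ means that a supplier's revenue rises with her output, which corresponds to the absence of pivotal suppliers.

Let $x^*$ denote the efficient allocation. A *welfare guarantee* is a pair of constants $\alpha,\beta>0$ such that, in every economy, the Nash allocation $\tilde x$ satisfies
$$U(\tilde x)-C(\tilde x)\ \ge\ \alpha\,U(x^*)-\beta\,C(x^*). \tag{4}$$
For one product and $N\ge2$, Ndrio et al. (2020) obtain $\alpha=3/4$ and $\beta=N/(N-1)$.

**Theorem 3.** *In the two-sided market with $T\ge2$, no mechanism that satisfies Assumption 2 is well-posed and has a welfare guarantee.*

Uniqueness forces the total markup $R$ to be independent of the price level. When valuations are small, this markup suppresses nearly all trade.

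## 5 A Mechanism with Fixed Markups

We now show that the rules (2) can be implemented with scalar bids in the two-sided market. The construction is a weighted version of the scalar-strategy VCG mechanisms of Yang and Hajek (2007) and Johari and Tsitsiklis (2009). We add a fine that removes inefficient boundary equilibria, such as the one with no trade.

Fix positive numbers $a,c_1,\dots,c_n$. Each product is cleared separately, so we omit its index. Trader $i$ submits $\theta_i>0$, which stands for the net demand curve
$$D_i(\theta_i,p)=\min\{u_i,\max\{l_i,\ a\ln(\theta_i/p)\}\}.$$
The market manager takes the largest $p$ with $\sum_iD_i(\theta_i,p)=0$ and sets $x_i=D_i(\theta_i,p)$. Define
$$g_j(y)=-a\theta_je^{-y/a},\qquad h_i(y)=\max\Big\{\sum_{j\ne i}g_j(z_j):\ z_j\in[l_j,u_j],\ \sum_{j\ne i}z_j=-y\Big\}.$$
The function $h_i$ is finite and concave on $[l_i,u_i]$, and it does not depend on $\theta_i$. For this product, trader $i$ pays
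$$c_i\big(h_i(0)-h_i(x_i)\big)+|g_i'(x_i)-p| . \tag{5}$$
The last term is the fine.

**Theorem 4.** *In the two-sided market with any $T,M,N\ge1$, this mechanism is well-posed, has full range, and satisfies (2) with $w_i=1/c_i$. Equilibrium payoffs are nonnegative.*

*Given $\beta>1$, take $c_i=\beta$ for consumers, $c_i=1$ for suppliers, and $a=2\kappa/\ln\beta$. Then total payments are nonnegative at every Nash equilibrium, and*
$$U(\tilde x)-C(\tilde x)\ \ge\ U(x^*)-\beta\,C(x^*).$$

Giving up the uniform price therefore restores a unique allocation, a convex program and a welfare guarantee, even with a single supplier. Exact efficiency with a balanced budget is known to be attainable with larger messages, by mechanisms in which no trader moves her own price (Hurwicz 1979b; Reichelstein and Reiter 1988).

## 6 Illustrative Examples

**Hyperbolic offers and bids.** Run the mechanism of Ndrio et al. (2020) for each product, with $N\ge2$ and no minimum demand. Put $\zeta=N\kappa$, with $e_i=0$ for consumers and $e_i=\kappa$ for suppliers. Bids $\theta_{it}\ge0$ give
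$$p_t=\frac1\zeta\sum_i\theta_{it},\qquad x_{it}=\frac{\theta_{it}}{p_t}-e_i.$$
In equilibrium each product receives at least two positive bids. Indeed, with none the market does not clear, a lone supplier leaves her box, and a lone consumer gains by halving her bid.

If the other traders bid a total of $b>0$, then a net purchase $y$ costs $by/(\zeta-e_i-y)$. This is convex in $y$, with derivative
$$m_{it}(x,p)=p_t\,\frac{\zeta-e_i}{\zeta-e_i-x_{it}} \tag{6}$$
at $y=x_{it}$. Moreover, $R(x,\mathbb 1)\ge|x|^2/\zeta$. Hence Assumption 2 holds, where $X'$ consists of the allocations at which no consumer takes the entire capacity of a product.

Uniqueness already fails for $T=2$, $M=1$, $N=2$ and $\kappa=60$. Both rows below satisfy (6).

| Price | Output of each supplier | Marginal cost | Consumption | Marginal utility |
|---|---|---|---|---|
| $(12/5,\,18/5)$ | $(12,48)$ | $(2,2)$ | $(24,96)$ | $(3,18)$ |
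| $(28/3,\,49/4)$ | $(20,45)$ | $(7,7)$ | $(40,90)$ | $(14,49)$ |

Every trader crosses, since $(11,31)\cdot(16,-6)=-10$ and $(5,5)\cdot(-8,3)=-25$. Formula (8) in the Appendix gives an economy with these marginal valuations. Both rows are Nash equilibria of that economy.

**Two products and full range are needed.** For $T=1$, the Nash allocation of the same mechanism is the unique solution of a convex program that depends continuously on $V$ (Ndrio et al. 2020, Theorem 2). So it is well-posed. By (6), it has full range and satisfies (a) and (b), but not (c). For $T\ge2$, use it to trade only multiples of the bundle $\mathbb 1$. The resulting mechanism is well-posed and unit-free, lacks full range, and violates (c).

**Unbounded markups.** Let traders submit $\theta_i\in\mathbb R^T$, and set $p=\frac1n\sum_i\theta_i$, $x_i=\theta_i-p$ and $\tau_i=p\cdot x_i$. The marginal payment is $p+x_i/(n-1)$, so the Nash allocation maximizes
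$$\sum_i\Big(V_i(x_i)-\frac{|x_i|^2}{2(n-1)}\Big).$$
This mechanism is well-posed with full range for every $T$, and (1) holds with equal $c_i$. It satisfies none of (a)–(c).

## 7 Conclusion

With two or more products, the only well-posed, full-range mechanisms with bounded markups are those that maximize weighted welfare. Regular uniform-price formats cannot be both well-posed and approximately efficient, while scalar bids with a small fixed wedge can. The results use the whole class of valuations in Assumption 1. It would be useful to identify the largest subclasses on which share-dependent markups remain compatible with uniqueness. We also leave open whether continuity can be dropped from Theorem 2.

## A Proof of Lemma 1

**Step 1. Monotonicity.** For any economies $V$ and $W$,
$$f(V)=x\ \text{ and }\ x_i\in\arg\max_{B_i}(W_i-V_i)\text{ for all }i\quad\Longrightarrow\quad f(W)=x. \tag{7}$$
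Indeed, take an equilibrium of $V$. No deviation gains more under $W$ than under $V$, so it is also an equilibrium of $W$. The proofs of Lemma 1 and Theorems 1 and 2 use the mechanism only through (7) and the stated properties of $f$.

**Step 2. Only the gradients matter.** Let $f(V)=x$ and $\nabla W(x)=\nabla V(x)$. We show that $f(W)=x$.

The set $Z=\prod_i\operatorname{conv}\nabla V_i(B_i)$ is a compact convex subset of $P^n$. For all small $\varepsilon>0$ and every $z\in Z$, the functions
$$L_i^z(y)=z_i\cdot y-\varepsilon|y|^2$$
form an economy. The map $z\mapsto\nabla V(f(L^z))$ is continuous from $Z$ to $Z$. By Brouwer's theorem it has a fixed point $z^\varepsilon$. Put $x^\varepsilon=f(L^{z^\varepsilon})$, so that $z^\varepsilon=\nabla V(x^\varepsilon)$.

Let $V_i^\varepsilon(y)=V_i(y)-\varepsilon|y|^2$. The difference $V^\varepsilon_i-L_i^{z^\varepsilon}$ is concave and has zero gradient at $x_i^\varepsilon$. So (7) gives $f(V^\varepsilon)=x^\varepsilon$. By continuity, $x^\varepsilon\to x$ as $\varepsilon\to0$, and hence $z^\varepsilon-\nabla W(x^\varepsilon)\to0$.

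Now put
$$W_i^\varepsilon(y)=W_i(y)+\big(z_i^\varepsilon-\nabla W_i(x_i^\varepsilon)\big)\cdot y-\varepsilon|y|^2 .$$
For small $\varepsilon$ this is an economy, and $W^\varepsilon\to W$. Again $W_i^\varepsilon-L_i^{z^\varepsilon}$ is concave with zero gradient at $x_i^\varepsilon$. Hence $f(W^\varepsilon)=x^\varepsilon$, and continuity gives $f(W)=x$.

**Step 3. Parts (i) and (ii).** For (i), let $Q_i(y)=W_i(y)-\nabla W_i(x_i)\cdot y$, which is maximized at $x_i$. For small $\delta\in(0,1)$, the functions $V_i(y)=\pi_i\cdot y+\delta Q_i(y)$ form an economy with $\nabla V(x)=\pi$. By Step 2, $f(V)=x$. The difference
$$W_i(y)-V_i(y)=(1-\delta)Q_i(y)+(\nabla W_i(x_i)-\pi_i)\cdot y$$
is maximized over $B_i$ at $x_i$, so (7) applies.

For (ii), the valuations $y\mapsto-\sum_t\pi_{it}e^{x_{it}-y_t}$ form an economy that has gradient $\pi$ at $x$ and depends continuously on $(x,\pi)\in X\times P^n$. By Step 2, $(x,\pi)\in E$ exactly when $f$ maps this economy to $x$. This is a closed condition.

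**Step 4. Part (iii).** Suppose that trader $i$ crosses. For small $\varepsilon>0$, the vector $v=\pi_i-\pi_i'+2\varepsilon(x_i-x_i')$ satisfies $v\cdot x_i<v\cdot x_i'$. Choose a concave $C^1$ function $\phi$ on $\mathbb R$ with $0\le\phi'\le1$, $\phi'(v\cdot x_i)=1$ and $\phi'(v\cdot x_i')=0$. Set
$$V_i(y)=\pi_i'\cdot y+\phi(v\cdot y)-\varepsilon|y-x_i'|^2 . \tag{8}$$
This function is strictly concave, with gradient $\pi_i$ at $x_i$ and $\pi_i'$ at $x_i'$. On $B_i$ its gradient lies within $O(\varepsilon)$ of the segment $[\pi_i,\pi_i']$, and hence in $P$.

To a trader with $(x_i,\pi_i)=(x_i',\pi_i')$ give the exponential valuation of Step 3. Two points as in (iii) would then yield an economy with both $f(V)=x$ and $f(V)=x'$. ∎

## B Proof of Theorem 1

We proceed in six steps. The first three show that, at a generic allocation, all traders' marginal valuations move in parallel. The next two establish (1). The last compares different allocations.

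**Step 1. The set $G$.** We use the category argument of Fort (1951). For each closed ball $K\subset P^n$ with rational center and radius, let
$$F_K=\{x\in X:E(x)\cap K\ne\emptyset\}.$$
This set is closed by Lemma 1(ii), so its boundary in $H$ is nowhere dense. Remove from $X^\circ$ all translates of these boundaries by rational vectors of $H$, and call the rest $G$.

The set $G$ is residual, and hence dense in $X$. A rational translate of a point of $G$ is in $G$ whenever it is in $X^\circ$. A point of $G$ that belongs to $F_K$ is interior to $F_K$. Taking small balls $K$, we obtain:

$(*)$ If $x\in G$, $\pi\in E(x)$ and $\delta>0$, then $E(x')$ contains a point within $\delta$ of $\pi$ for every $x'\in H$ close enough to $x$.

**Step 2. A stronger form of Lemma 1(iii).** Say that trader $i$ *moves* between $x$ and $x'$ if $x_i\ne x_i'$.

*Claim. If $(x,\pi),(x',\pi')\in E$, $x'\in G$, and every trader who moves also crosses, then $x=x'$.*

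Suppose not. Keep $(x,\pi)$ fixed, and choose a counterexample $(x',\pi')$ in which as many traders as possible move. Let $j$ be one of them. By Lemma 1(iii), some trader $k$ has $x_k=x_k'$ and $\pi_k\ne\pi_k'$. Choose a rational $d$ with $(\pi_k-\pi_k')\cdot d>0$.

Obtain $x''$ from $x'$ by transferring $\varepsilon d$ from $j$ to $k$. For small rational $\varepsilon>0$ we have $x''\in G$, and $(*)$ provides $\pi''\in E(x'')$ close to $\pi'$. Between $(x,\pi)$ and $(x'',\pi'')$, the traders who crossed before still cross, trader $k$ crosses, and nobody else moves. This contradicts maximality.

**Step 3. Differences are parallel.** Fix $x\in G$ until the end of Step 5. Let $\pi,\pi'\in E(x)$ and $\Delta=\pi-\pi'$.

Suppose that $\Delta_i$ and $\Delta_j$ are nonzero and are not positive multiples of each other. A rational $d$ close to $\Delta_i/|\Delta_i|-\Delta_j/|\Delta_j|$ satisfies $\Delta_i\cdot d>0>\Delta_j\cdot d$. Obtain $x''\in G$ from $x$ by transferring a small positive rational multiple of $d$ from $j$ to $i$. By $(*)$, take $\pi''\in E(x'')$ close to $\pi'$. Between $(x,\pi)$ and $(x'',\pi'')$ only $i$ and $j$ move, and both cross. This contradicts Step 2.

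Consequently each $\Delta_i$ is a nonnegative multiple of $\sum_j\Delta_j$. In particular, a point $\pi\in E(x)$ is determined by its sum $s=\sum_i\pi_i$. Let $S\subset\mathbb R^T$ be the set of these sums. It is nonempty by full range.

**Step 4. Varying one marginal valuation.** Call $\pi^0\in E(x)$ *$i$-isolated* if it is an isolated point of $\{\pi\in E(x):\pi_i=\pi_i^0\}$.

*Claim. If $\pi^0$ is $i$-isolated, then $\{\pi_i:\pi\in E(x)\}$ contains a neighborhood of $\pi_i^0$ in $\mathbb R^T$.*

Choose $r>0$ so that the set $\{\pi:\max_j|\pi_j-\pi_j^0|\le r\}$ lies in $P^n$ and contains no other point of $E(x)$ with $\pi_i=\pi_i^0$. Fix $\gamma>0$ with $\gamma\operatorname{diam}B_i<r/2$. For $|v|<r/2$ and $\eta>0$, consider the economy
$$V_i(y)=(\pi_i^0+v)\cdot y-\tfrac\gamma2|y-x_i|^2,\qquad V_j(y)=\pi_j^0\cdot y-r\sqrt{|y-x_j|^2+\eta^2}\quad(j\ne i).$$
Each trader's gradient stays within $r$ of her component of $\pi^0$. Let $\eta\to0$ along a sequence on which the equilibrium allocations and gradients converge. By Lemma 1(ii), the limit $(y^v,\pi^v)$ lies in $E$. It satisfies
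$$\pi_i^v=\pi_i^0+v-\gamma(y_i^v-x_i),\qquad \pi_j^v=\pi_j^0-r\,\frac{y_j^v-x_j}{|y_j^v-x_j|}\quad\text{if }j\ne i,\ y_j^v\ne x_j. \tag{9}$$

Suppose that $y^v\ne x$ along a sequence $v\to0$. At least two traders move between distinct allocations, so $\max_j|\pi_j^v-\pi_j^0|=r$ along this sequence. Let $(y,\pi)\in E$ be a limit point. By (9), every trader who moves between $(y,\pi)$ and $(x,\pi^0)$ crosses. Step 2 gives $y=x$. Then $\pi\in E(x)$, $\pi_i=\pi_i^0$ and $\max_j|\pi_j-\pi_j^0|=r$, contrary to the choice of $r$.

Hence $y^v=x$ and $\pi_i^v=\pi_i^0+v$ for all small $v$, which proves the claim.

**Step 5. Proof of (1).** Suppose first that $S$ lies in a line. By Step 3, each $\pi_i$ lies on a parallel line and moves monotonically along it with $s$. Since $T\ge2$, Step 4 shows that no point is $i$-isolated for any $i$.

Every value of $\pi_i$ is therefore taken at two or more points of $S$. By monotonicity, the intervals spanned by these points are disjoint for different values. So each $\pi_i$ takes countably many values, and $E(x)$ is countable. But $E(x)$ is nonempty and locally compact, so by Baire's theorem it has an isolated point. That point is $i$-isolated, a contradiction.

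Thus $S$ contains three non-collinear points $s^0,s^1,s^2$. Fix $i$, and write $\pi_i(s^k)-\pi_i(s^l)=\lambda_{kl}(s^k-s^l)$ with $\lambda_{kl}\ge0$. Then
$$\lambda_{10}(s^1-s^0)-\lambda_{20}(s^2-s^0)=\lambda_{12}\big((s^1-s^0)-(s^2-s^0)\big).$$
By linear independence, the three ratios have a common value $c_i$. Any other point of $S$ forms a nondegenerate triangle with two of $s^0,s^1,s^2$, and the same calculation applies to that triangle. Therefore $\pi_i(s)=b_i+c_is$ on all of $S$, for some vectors $b_i$, and $\sum_ic_i=1$.

Pick $i$ with $c_i>0$. Every point of $E(x)$ is $i$-isolated, so $S$ is open by Step 4. By Lemma 1(ii), $S$ is also closed in the convex set $\{s:b+cs\in P^n\}$. It therefore equals this set, which proves (1).

For distinct $\pi,\pi'\in E(x)$ we have
$$c_i(x)=\frac{|\pi_i-\pi_i'|}{\big|\sum_j(\pi_j-\pi_j')\big|}. \tag{10}$$
Together with $(*)$, this shows that $c$ is continuous on $G$.

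**Step 6. The weights are constant.** For $\mu\in P$, let
$$H_\mu=\{d\in H:\mu\cdot d_i=0\text{ for all }i\}.$$

*Claim. If $x,x'\in G$, $x-x'\in H_\mu$ and $c(x')$ is positive, then $c(x)=c(x')$.*

Otherwise the ratios $\rho_i=c_i(x)/c_i(x')$ are not all equal. Choose $\lambda>0$ strictly between the smallest and the largest, and different from all of them. Choose numbers $\sigma_i$ with $\sum_i\sigma_i=0$ and $\sigma_i(\rho_i-\lambda)>0$ for all $i$.

The set of $x''\in X^\circ$ with $\sigma_i\,\mu\cdot(x_i''-x_i')>0$ for all $i$ is open. It contains $x'+\varepsilon\sigma\mu$ for small $\varepsilon>0$. Take $x''\in G$ in this set, so close to $x'$ that $c_i(x)-\lambda c_i(x'')$ has the sign of $\sigma_i$ for all $i$. Since $\mu\cdot x_i=\mu\cdot x_i'$, we get
$$\big(c_i(x)-\lambda c_i(x'')\big)\,\mu\cdot(x_i-x_i'')<0\qquad\text{for all }i.$$
Take any $\pi\in E(x)$ and $\pi''\in E(x'')$. By (1), the points
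$$\big(x,\ \pi+L\,c(x)\mu\big)\qquad\text{and}\qquad\big(x'',\ \pi''+L\lambda\,c(x'')\mu\big)$$
lie in $E$ for every $L>0$. For large $L$ all traders cross between them. This contradicts Lemma 1(iii) and proves the claim.

Now suppose that $c(x^0)$ is positive for some $x^0\in G$, and let $x^1\in G$. As $T\ge2$, there are non-parallel $\mu,\mu'\in P$. Their orthogonal hyperplanes together span $\mathbb R^T$, so $H_\mu+H_{\mu'}=H$. Since $X^\circ$ is convex and open in $H$, a finite polygonal path in $X^\circ$ joins $x^0$ to $x^1$ with every step in $H_\mu$ or $H_{\mu'}$.

Because $G$ is residual, there are arbitrarily small $d\in H$ such that translating this path by $d$ puts all its vertices in $G$. For small such $d$, the vector $c(x^0+d)$ is positive by continuity. Applying the claim along the path gives $c(x^1+d)=c(x^0+d)$. Letting $d\to0$ gives $c(x^1)=c(x^0)$. ∎

## C Proofs of Theorem 2 and Corollary 1

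Statement (c) clearly implies (b). It also implies (a), because $w_i\pi_i=w_j\pi_j$ at an interior maximizer. It remains to derive (c) from (a) or from (b).

**Step 1. Generic allocations.** Let $x\in G$, $\pi^0\in E(x)$ and $c=c(x)$.

Under (b), we have $2\pi^0\in E(x)$. By (1), $\pi^0=c\nu$ for some $\nu$, and so $c$ is positive.

Under (a), $c$ is positive because $\pi^0+Lc\mathbb 1\in E(x)$ for all $L>0$. Fix a product $t$. In (1), let $\nu_t$ decrease to $-\min_i\pi_{it}^0/c_i$, with the other coordinates of $\nu$ equal to zero. One trader's marginal valuation of $t$ tends to zero, so by (a) all of them do. Thus $\pi_{it}^0/c_i$ does not depend on $i$, and again $\pi^0=c\nu$ for some $\nu$.

In both cases, Theorem 1 gives a single positive vector $c$ with $E(x)=\{c\nu:\nu\in P\}$ for all $x\in G$. By the density of $G$ and Lemma 1(ii),
$$(x,c\nu)\in E\qquad\text{for all }x\in X,\ \nu\in P. \tag{11}$$

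**Step 2. All economies.** Given $V$, let $x$ maximize $\sum_iV_i(x_i)/c_i$ over $X$. The constraints are linear, so there is a multiplier $\nu\in\mathbb R^T$ with
$$(\nabla V_i(x_i)-c_i\nu)\cdot(y-x_i)\le0\qquad\text{for all }i\text{ and }y\in B_i. \tag{12}$$
Since $X^\circ\ne\emptyset$, for each $t$ some trader has $x_{it}<u_{it}$. For her, (12) gives $c_i\nu_t\ge\partial_tV_i(x_i)>0$. So $\nu\in P$. By (11) and Lemma 1(i), $f(V)=x$. This is (c) with $w_i=1/c_i$.

**Step 3. Truthful rules.** For Corollary 1 it suffices to verify (7), changing one valuation at a time. Let $f(V)=x$, and let $W_i-V_i$ be maximized at $x_i$. Suppose that trader $i$ reports $W_i^\varepsilon(y)=W_i(y)-\varepsilon|y-x_i|^2$, with $\varepsilon>0$ small, and receives $z$. Adding her two incentive constraints gives
$$(W_i^\varepsilon-V_i)(z)\ge(W_i^\varepsilon-V_i)(x_i).$$
Hence $z=x_i$. By nonbossiness the allocation is still $x$. Letting $\varepsilon\to0$ completes the proof. ∎

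## D Proof of Theorem 3

Suppose that the mechanism is well-posed. For $x\in X^\circ$, condition (3) says that $\nabla V(x)=m(x,p)$. Hence $E(x)=\{m(x,p):p\in P\}$, the mechanism has full range, and Theorem 1 applies.

Fix $p\ne p'$. As $x\to0$ in $G$, each difference $m_i(x,p)-m_i(x,p')$ tends to $p-p'$. By (10), $c_i(x)\to1/n$. So the second alternative of Theorem 1 holds, with $c_i=1/n$ throughout $G$.

It follows that, for $x\in G$ and all $p,p'$, the difference $m_i(x,p)-m_i(x,p')$ does not depend on $i$. Since $\sum_ix_i=0$, we get $R(x,p)=R(x,p')$. By continuity this holds on all of $X'$, and we write $R(x)$ for the common value.

Fix an economy $V$, and let $x^\varepsilon=f(\varepsilon V)$. Taking $y=0$ in (3) and summing over the traders gives
$$R(x^\varepsilon)\le\varepsilon\sum_i\nabla V_i(x_i^\varepsilon)\cdot x_i^\varepsilon=O(\varepsilon).$$
By part 3 of Assumption 2, $x^\varepsilon\to0$ as $\varepsilon\to0$.

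Given $\alpha,\beta>0$, choose $V$ with $\alpha U(x^*)-\beta C(x^*)>0$. Any economy has this property once its costs are multiplied by a small enough constant. The economy $\varepsilon V$ has the same efficient allocation as $V$. So (4), divided by $\varepsilon$, would keep $U(x^\varepsilon)-C(x^\varepsilon)$ above a positive constant. This is impossible, since $x^\varepsilon\to0$. ∎

## E Proof of Theorem 4

**Step 1. Every quantity is available without a fine.** Fix a product, the bids of the traders other than $i$, and $y\in[l_i,u_i]$. Their total demand $Z(q)$ at price $q$ is continuous and nonincreasing. It equals $\sum_{j\ne i}u_j$ for small $q$ and $\sum_{j\ne i}l_j$ for large $q$. The number $-y$ lies between these values, so $J=\{q>0:Z(q)=-y\}$ is a nonempty interval.

If $y=l_i$, take $q=\max J$, which exists because $\sum_jl_j<0$. If $y=u_i$, take $q=\min J$, which exists because $\sum_ju_j>0$. Otherwise take any $q\in J$. In each case the bid $\theta_i=qe^{y/a}$ makes $q$ the only clearing price. It gives trader $i$ the quantity $y$ with no fine.

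Hence a profile is an equilibrium if and only if nobody is fined and each $x_i$ maximizes the concave function
$$V_i(y)-c_i\sum_t\big(h_{it}(0)-h_{it}(y_t)\big) \tag{13}$$
over $B_i$. Taking $y=0$ shows that equilibrium payoffs are nonnegative.

**Step 2. Equilibrium conditions.** Suppose that nobody is fined. For each product we then have $g_j'(x_j)=p$ for all $j$. Concavity gives
$$h_i(y)\le\sum_{j\ne i}g_j(x_j)-p(y-x_i),$$
with equality at $y=x_i$. The other traders can absorb the change $y-x_i$ while all moving in the same direction. So the reverse inequality holds up to $O((y-x_i)^2)$, and $h_i'(x_i)=-p$. The derivative is one-sided at an endpoint.

The optimality conditions for (13) are therefore exactly (12), with $\nu$ equal to the price vector. Thus every Nash allocation solves (2).

Conversely, let $x$ solve (2), with a multiplier $\nu\in P$ as in (12). Let $\theta_{it}=\nu_te^{x_{it}/a}$. Then $\nu_t$ clears product $t$. It is the only clearing price, because some trader is above her lower bound and some trader is below her upper bound. Nobody is fined, so these bids form an equilibrium.

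The solution of (2) is unique, and it is continuous in $V$ by the maximum theorem. Any $x\in X^\circ$ solves (2) for an economy with $\nabla V(x)=c\mathbb 1$. So the mechanism is well-posed and has full range.

**Step 3. Budget and welfare.** Take the stated parameters, so that $e^{\kappa/a}=\sqrt\beta$. Fix a product and an equilibrium.

The purchase $x_i$ of a consumer can be removed by reducing the suppliers' outputs, each by at most $\kappa$. Along this change $g_j'\ge p/\sqrt\beta$. Hence $h_i(0)-h_i(x_i)\ge px_i/\sqrt\beta$, and she pays at least $\sqrt\beta\,p\,x_i$.

The output $|x_i|\le\kappa$ of a supplier can be removed by reducing consumption. Along this change $g_j'\le\sqrt\beta\,p$. Hence she receives $h_i(x_i)-h_i(0)\le\sqrt\beta\,p\,|x_i|$. Total consumption equals total output, so total payments are nonnegative.

Finally, $\tilde x$ maximizes $U-\beta C$ over $X$, and $C\ge0$. Therefore
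$$U(\tilde x)-C(\tilde x)\ \ge\ U(\tilde x)-\beta C(\tilde x)\ \ge\ U(x^*)-\beta C(x^*). \qquad ∎$$
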